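# On the Convexity of the $k$-means++ Cost Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the expected cost of $k$-means++ seeding is a convex function of $k$, for every Euclidean data set and every population with a finite second moment. More strongly, whatever centres have been chosen so far, the next seed is expected to reduce the cost at least as much as the seed after it. We determine all cases of equality.

The optimal $k$-means cost need not be convex in $k$, and the stronger statement fails if squared distances are replaced by $p$-th powers with $p\ge7$. The result matters when the number of clusters is chosen by watching the cost decrease.

## 1 Introduction

Anyone who picks the number of clusters from an "elbow" plot relies on diminishing returns: once an additional centre brings little, later centres should bring no more. We ask whether this is true.

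For a probability distribution $P$ on $\mathbb R^n$ and a finite set $M$ of centres, the $k$-means cost is
$$J(M,P)=\int D(x,M)^2\,P(dx),\qquad D(x,M)=\min_{z\in M}\|x-z\|. \tag{1}$$
Kłopotek [7] compares three ways of choosing $M$. The *$k$-means-ideal* algorithm minimises (1). The *$k$-means-random* algorithm draws its seeds from $P$. The *$k$-means++* algorithm [2] draws the first seed from $P$, and each further seed from $P$ reweighted by the squared distance to the earlier seeds. As in [7], we consider seeding only, without Lloyd iterations.

On the way to his consistency result, Kłopotek observes that the expected cost of $k$-means++ strictly decreases with each seed, both on a sample and on a continuous population. Do the decrements decrease as well?

For independent random seeds they do. The expected cost is
$$\int\!\!\int_0^\infty 2r\,P\{y:\|x-y\|>r\}^k\,dr\,P(dx),$$
which is a mixture of geometric sequences. For $k$-means-ideal they need not (Section 3.4).

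For $k$-means++ two effects compete. A new seed can only lower the benefit of any given candidate. But it also changes the sampling distribution, and may move it towards the more useful candidates. We show that, on average, the second effect never outweighs the first.

## 2 Previous work

Most analyses of $k$-means++ compare its expected cost with the optimal cost $J_{opt,k}$ of $k$ centres. Arthur and Vassilvitskii [2] bounded the ratio by $8(\ln k+2)$, and Makarychev, Reddy and Shan [8] by $5(\ln k+2)$. Reddy [10] has determined the exact worst-case ratio for every $k$.

Additional seeds give a constant ratio [12, 8, 6]. We use the following special case in one corollary.

**Theorem 1** ([8, Theorem 5.1]). *On every finite Euclidean data set, the expected cost of $2k$ seeds of $k$-means++ is at most $15J_{opt,k}$.*

Bhattacharya, Freund and Jaiswal [3] study how fast the cost decays with $k$, and Rozhoň [11] studies $k$-means++ with a randomised $k$. Bounds that hold up to a multiplicative factor cannot determine the sign of a second difference.

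Convexity is known for the optimal cost on the line, through the Monge property [1]. It also holds for the greedy rule that always adds the best centre, by submodularity [9]. To our knowledge, the question has not been considered for $k$-means++.

Two steps below have antecedents. Lemma 3 strengthens, in our setting, de Caen's second-moment bound for the probability of a union [4]. The level-set decomposition in Lemma 1 is akin to the reduction to indicator weights in [8, Section 4].

## 3 Behaviour of $k$-means++ as $k$ grows

### 3.1 Notation and assumptions

We assume only that $\int\|x\|^2P(dx)<\infty$. In particular, $P$ may be the empirical distribution $P_m$ of a data set. Write $J(M)=J(M,P)$ and $t_+=\max(t,0)$.

For a finite nonempty $M$ with $J(M)>0$, the law of the next seed and its *expected gain* are
$$\nu_M(dz)=\frac{D(z,M)^2P(dz)}{J(M)},\qquad g(M)=\int\big(J(M)-J(M\cup\{z\})\big)\,\nu_M(dz).$$
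If $J(M)=0$, the algorithm stops, later costs are zero, and $g(M)=0$.

Let $M_{[1:k]}$ be the first $k$ seeds and put $e_k=\mathbb E J(M_{[1:k]})$. Then $e_k-e_{k+1}=\mathbb E\,g(M_{[1:k]})$.

### 3.2 Main result

**Theorem 2.** *For every finite nonempty $M\subset\mathbb R^n$ with $J(M)>0$,*
$$\int g(M\cup\{z\})\,\nu_M(dz)\le g(M). \tag{2}$$
*Hence $g(M_{[1:k]})$ is a supermartingale, and*
$$e_k-e_{k+1}\ge e_{k+1}-e_{k+2}\qquad\text{for all }k\ge1 .$$
*Equality holds in (2) if and only if $\nu_M$ is uniform on a finite set of at least two points, any two of which satisfy $\|x-y\|\ge\max(D(x,M),D(y,M))$.*

In particular, the curve is strictly convex for every population without atoms.

#### Reformulation

Fix $M$, and write $D(x)=D(x,M)$ and $\nu=\nu_M$. In this subsection all points lie in $\{D>0\}$, and all integrals over points are taken with respect to $\nu$. Define
$$v_z(x)=\min\Big(1,\frac{\|x-z\|^2}{D(x)^2}\Big),\qquad u_z=1-v_z,\qquad a_z=\int v_z,\qquad b_z=1-a_z .$$
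A seed at $z$ removes the fraction $u_z(x)$ of the cost of $x$, and the fraction $b_z$ of the total cost. Put
$$G=\int b_z\,\nu(dz),\qquad G_z=\iint v_z(y)\,\big(v_z(x)-v_y(x)\big)_+\,\nu(dx)\nu(dy).$$
Then $g(M)=J(M)G$ and $g(M\cup\{z\})=J(M)G_z/a_z$. If some $a_z$ vanishes, then $\nu$ is a point mass and (2) is strict. We exclude this case.

Clearly
$$G_z\le a_z^2. \tag{3}$$
So $\int G_z/a_z\le1-G$, which proves (2) when $G\ge\frac12$.

For $G<\frac12$, set $L_z=G-G_z$. Inequality (2) becomes
$$\int\frac{L_z-Gb_z}{a_z}\,\nu(dz)\ge0 . \tag{4}$$
Since $G=\iint u_y(x)$, we have
$$L_z=\iint\Big[\min\big(u_y(x),u_z(x)\big)+u_z(y)\big(v_z(x)-v_y(x)\big)_+\Big]\nu(dx)\nu(dy). \tag{5}$$

We bound $L_z$ from below in two ways. Points well served by the same seed also serve one another, which gives a bound for each $z$ (Lemma 1). Different seeds compete for the same points, which gives a bound on average over $z$ (Lemma 3). A scalar inequality then combines the two (Lemma 4).

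For a fixed $z$ and a pair $x,y$ we abbreviate
$$v=v_z(x),\quad v'=v_z(y),\quad u=1-v,\quad u'=1-v',\quad s=v_y(x),\quad s'=v_x(y).$$
If $s<\frac14$, then $D(y)\ge D(x)-\|x-y\|>D(x)/2$. Therefore, in all cases,
$$s'\le4s\qquad\text{and}\qquad s\le4s'. \tag{6}$$

Finally, for $v\in[0,1]$ define
$$q(v)=\max\Big(1-\tfrac{16}5v,\ \tfrac35(1-2v),\ 0\Big),\qquad \gamma(v)=\frac{7(1-v)-q(v)}6,$$
and put $\Gamma_z=\int\gamma(v_z(x))\,\nu(dx)$. The function $q$ has breakpoints at $\frac15$ and $\frac12$. It satisfies $q(v)\le1-v$, with equality only at $0$ and $1$.

#### Bounds for a single seed

**Lemma 1.** *For every $z$,*
$$\text{(i)}\ \ L_z\ge\Big(\int q(v_z)\Big)^2,\qquad\qquad\text{(ii)}\ \ L_z\ge\min\Big(b_z-\tfrac12,\ \tfrac16\Big).$$

*Proof.* Symmetrising $G-G_z$ gives $2L_z=\iint S$, where
$$S=2-s-s'-v'(v-s)_+-v(v'-s')_+ .$$
Since $(v-s)_+\le v(1-s)$,
$$S\ge(1-vv')(2-s-s')\ge0. \tag{7}$$

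For $v,v'<1$ put
$$K(x,y)=\frac{\langle x-z,\,y-z\rangle}{\max(D(x),D(y))^2},\qquad \rho=v+v'-2K(x,y).$$
The kernel $K$ is bounded by $1$ in absolute value. It is positive semidefinite, because
$$\max(D(x),D(y))^{-2}=\int_0^\infty \mathbf 1\{t<D(x)^{-2}\}\,\mathbf 1\{t<D(y)^{-2}\}\,dt .$$
We claim that
$$S\ge c\,(1-\rho)\quad\text{whenever }0\le c\le\min\big(1,\,2(1-vv')\big), \tag{8}$$
$$S\ge2-5\rho-2vv'. \tag{9}$$

By symmetry assume $\lambda=D(y)^2/D(x)^2\le1$. Then $\lambda s'\le s\le s'$, so
$$\rho=\frac{\|x-y\|^2}{D(x)^2}+(1-\lambda)v'\ \ge\ s+v'(s'-s).$$
Hence $1-\rho\le(1-s')+u'(s'-s)$. The lower bound in (7) equals $(1-vv')[2(1-s')+(s'-s)]$, and $u'\le1-vv'$. This proves (8). By (6) and (7), $S\ge2-5s-2vv'$, and $s\le\rho$ gives (9).

(i) Let $A=\{v_z\le\frac12\}$ and $B=\{v_z\le\frac15\}$. Outside $A\times A$ use $S\ge0$. On $(A\times A)\setminus(B\times B)$ use (8) with $c=1$. On $B\times B$ use either that same bound throughout, or (9) throughout.

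The terms containing $K$ sum to $2\iint_{A\times A}K$, plus $8\iint_{B\times B}K$ under the second choice. They are nonnegative, so we drop them.

If $\nu(B)>0$, let $t\le\frac15$ be the mean of $v_z$ on $B$. With the better choice, $B\times B$ contributes
$$\nu(B)^2\max\big(1-2t,\ 2-10t-2t^2\big)\ \ge\ 2\nu(B)^2\big(1-\tfrac{16}5t\big)^2=2\Big(\int_Bq(v_z)\Big)^2 .$$
Here the second entry of the maximum suffices on $[0,\frac3{25}]$ and the first on $[\frac3{25},\frac15]$. By concavity of the differences, only the endpoints need checking.

For any other pair in $A\times A$ we may assume $v'\ge\frac15$. Then $q(v')\le u'/2$ and $q(v)\le1-2v$, so
$$2q(v)q(v')\le u'(1-2v)\le1-v-v'.$$
Adding the contributions proves (i).

(ii) We may assume $b_z>\frac12$. Put $\omega(x)=\min(1,3u_z(x))$ and $\sigma=\int\omega\ge b_z$. Considering $u\le\frac13$ and $u\ge\frac13$ separately shows that $\omega(x)^2\le2(1-v^2)$. Since $(1-v^2)(1-v'^2)\le(1-vv')^2$, we may take $c=\omega(x)\omega(y)$ in (8). Dropping $K$ again,
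$$2L_z\ge\sigma\int\omega\,(2u_z-1).$$
Moreover,
$$\int(1-\omega)u_z=\tfrac13\int\omega(1-\omega)\le\tfrac13\sigma(1-\sigma).$$
With $\hat b=\min(b_z,\frac23)$ it follows that
$$\begin{aligned}2L_z-(2\hat b-1)&\ge\sigma\Big(2\hat b-\sigma-\tfrac23\sigma(1-\sigma)\Big)-(2\hat b-1)\\&=(1-\sigma)\Big(1+\sigma-2\hat b-\tfrac23\sigma^2\Big)\ \ge\ \tfrac13(1-\sigma)^2(2\sigma-1)\ \ge\ 0.\qquad\square\end{aligned}$$

Part (i) shows that $L_z>0$ on the support of $\nu$. Since $\Gamma_z=b_z+\frac16\big(b_z-\int q(v_z)\big)$, it also gives
$$\Gamma_z\ge b_z+\tfrac16\big(b_z-\sqrt{L_z}\big)_+ . \tag{10}$$

#### A bound on average over seeds

We first simplify the second term of (5). Let
$$\chi(v,s)=\begin{cases}\big(v(1-v)-s\big)_+,&v\le\frac12,\\[2pt] (1-v)\big(\tfrac12-2s\big)_+,&v>\frac12.\end{cases}$$
Note that $\chi(v,s)\le(1-v)(v-s)_+$.

**Lemma 2.** *For every pair $x,y$,*
$$T:=u'(v-s)_++u(v'-s')_+\ \ge\ \chi(v,s)+\chi(v',s').$$

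*Proof.* Put $d=v'-v$ and $t=\min(s',v')$. By (6), $v's\ge t^2/4$. Therefore
$$T-(uv-s)-u'(v'-t)\ \ge\ d^2-dt+v's\ \ge\ (d-t/2)^2\ge0 .$$
Since $u'(v'-t)\ge\chi(v',s')$, this proves the lemma if $v\le\frac12$ and $\chi(v,s)>0$. The symmetric case is the same. We may thus assume that each nonzero $\chi$ term has first argument above $\frac12$.

Suppose only $\chi(v,s)$ is nonzero. Then $s<\frac14$, so $v-s\ge u/2$, and
$$T\ge\tfrac u2\,u'+\tfrac u2(v'-4s)=\chi(v,s).$$

Suppose both terms are nonzero, say with $s\le s'<\frac14$. The difference of the two sides is
$$u\big(v'-\tfrac12+2s-s'\big)+u'\big(v-\tfrac12+2s'-s\big).$$
If $v'\ge\frac34$, both brackets are nonnegative. Otherwise $u'\ge u/2$, and the sum is at least $u(2s-s')+\frac u2(2s'-s)\ge0$. $\square$

**Lemma 3.** $\displaystyle\int\frac{\Gamma_z^2}{L_z}\,\nu(dz)\le1$.

*Proof.* Let $\kappa(v,s)=\min(1-v,1-s)+\chi(v,s)$. By (5) and Lemma 2,
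$$L_z\ge\iint\kappa\big(v_z(x),v_y(x)\big)\,\nu(dx)\nu(dy).$$
We claim that
$$\kappa(v,s)\,\kappa(s,v)\ge\gamma(v)^2\gamma(s)^2\qquad\text{for all }v,s\in[0,1]. \tag{11}$$

Write $\gamma(v)=(1-v)f(v)$. On the intervals $[0,\frac15]$, $[\frac15,\frac12]$ and $[\frac12,1]$, the function $f$ equals respectively
$$\tfrac1{30}\Big(19+\tfrac{11}{1-v}\Big),\qquad\tfrac1{30}\Big(29+\tfrac3{1-v}\Big),\qquad\tfrac76 .$$
For $v\le\frac12$ we have
$$f(v)^2\le1+v,\qquad 1/f(v)\ge1-\tfrac{19}{30}v(1-v). \tag{12}$$
Indeed, on each piece $f^2$ is convex and $1/f$ is concave, while the last right-hand side is convex. So it suffices to substitute $f(0)=1$, $f(\frac15)=\frac{131}{120}$ and $f(\frac12)=\frac76$.

To prove (11), assume $s\le v$ and put $\hat v=\min(v,\frac12)$. We have $\kappa(s,v)\ge1-v$ and $0\le\gamma(s)\le1-\frac{19}{30}s$. It is therefore enough to show that
$$f(\hat v)^2\big(1-\tfrac{19}{30}s\big)^2\le1+\Big(\hat v-\frac s{1-\hat v}\Big)_+ .$$
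By (12) this holds at $s=0$ and at $s=\hat v(1-\hat v)$. It holds between these points by convexity, and beyond them by monotonicity. This proves (11).

Now let $r_z\ge0$ be bounded and measurable. Symmetrise in $y,z$, and apply the inequality of arithmetic and geometric means, then (11), then Jensen's inequality:
$$\int r_z^2L_z\,\nu(dz)\ \ge\ \int\Big(\int r_z\gamma(v_z(x))\,\nu(dz)\Big)^2\nu(dx)\ \ge\ \Big(\int r_z\Gamma_z\,\nu(dz)\Big)^2 .$$
For $r_z=\min(\Gamma_z/L_z,N)$ the left side is at most $\int r_z\Gamma_z$. Hence $\int r_z\Gamma_z\le1$. Let $N\to\infty$. $\square$

#### Combining the bounds

**Lemma 4.** *Let $0<G<\frac12$, $0<b<1$, $a=1-b$ and $L>0$. Suppose that*
$$G\le L+a^2,\qquad L\ge\min\big(b-\tfrac12,\tfrac16\big),\qquad\Gamma\ge b+\tfrac16\big(b-\sqrt L\big)_+ .$$
*Put $w=\sqrt{1-G}$ and $\Lambda=4(1-w)^2/w$. Then*
$$\Phi:=L-b^2+\frac{(b-G)^2}{w^2}+\Lambda a\Big(\frac{\Gamma^2}L-1\Big)\ge0,$$
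*and $\Phi>0$ if $\Gamma>b$.*

*Proof.* **Case $L\ge b^2$.** Since $\Phi$ is strictly increasing in $\Gamma$, we may take $\Gamma=b$. Then
$$\Phi=\frac{(b-G)^2}{w^2}+(L-b^2)\Big(1-\frac{\Lambda a}L\Big).$$
If $\Lambda a\le b^2$, both terms are nonnegative. Otherwise the second term is at least $-(\sqrt{\Lambda a}-b)^2$, and
$$0<\sqrt{\Lambda a}-b\le(1-w)\Big(1+\frac aw\Big)-b=\frac{G-b}w .$$
So $\Phi\ge0$.

**Case $L<b^2$.** Define $Y$, $\xi$ and $\delta$ by
$$Y=b^2-L,\qquad \xi=\frac{b-L/G}a,\qquad 1+\delta=\frac{4w}{(1+w)^2}\cdot\frac{\Gamma^2-L}Y .$$
Using $\Lambda w^2=4wG^2/(1+w)^2$ and expanding, we get
$$\frac{w^2L}{aG^2Y}\,\Phi=\delta-\xi+\frac aY\xi^2 .$$
Suppose for a contradiction that $\Phi\le0$, that is,
$$\delta\le\xi-\frac aY\xi^2. \tag{13}$$
The hypothesis $G\le L+a^2$ gives
$$(1+\xi)(L+a^2)\le a. \tag{14}$$
With $X=\sqrt L/b$, the hypothesis on $\Gamma$ gives
$$1+\delta\ge\frac{4w}{(1+w)^2}\cdot\frac76\Big(1+\frac{1-X}{6(1+X)}\Big). \tag{15}$$

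*We first show that $\delta>5/27$.* As $w>1/\sqrt2$, the first factor in (15) exceeds $0.97$, so $\delta>0.131$. Now (13) implies $\xi>0.131$ and $Y\ge4a\delta>0.524a$. In particular, $b>\frac12$.

- If $b\le\frac58$, then $a\ge0.96b^2$, so $L<b^2-0.524a<b^2/2$. Also $G<a^2+b^2-a/2\le\frac{11}{32}$.
- If $b>\frac58$, then (14) gives $G\le L+a^2<0.885a<\frac13$. Also $L<a(0.885-a)<0.192<b^2/2$.

In both cases $w>\frac45$ and $X<1/\sqrt2<\frac{29}{41}$. Returning to (15),
$$1+\delta>\frac{80}{81}\cdot\frac76\cdot\frac{36}{35}=\frac{32}{27}.$$

*We now show that $\delta\le5/27$.* If $b\le\frac23$, then $L\ge b-\frac12$, which is equivalent to $Y\le L+a^2$. By (14), $a/Y\ge1+\xi$. So (13) gives
$$\delta\le\xi-\xi^2-\xi^3\le\tfrac5{27},$$
the maximum over $\xi>0$ being attained at $\frac13$.

If $b>\frac23$, then $L\ge\frac16$, and (14) gives
$$1<1+\xi\le \frac a{1/6+a^2}\le\frac65 .$$
Thus $\xi\le\frac15$ and $a>\frac15$. Consequently $Y<\frac{16}{25}-\frac16<\frac12$, and (13) gives
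$$\delta\le\xi-\tfrac25\xi^2\le\tfrac{23}{125}<\tfrac5{27}.$$
The contradiction proves that $\Phi>0$. $\square$

*Proof of Theorem 2.* Let $G<\frac12$. By (3), (10) and Lemma 1(ii), Lemma 4 applies to $(b_z,L_z,\Gamma_z)$ for almost every $z$. Denote the resulting value by $\Phi_z$. Rearranging its definition gives
$$\frac{L_z-Gb_z}{a_z}=\frac{\Phi_z}{a_z}+\frac G{1-G}(b_z-G)+\Lambda\Big(1-\frac{\Gamma_z^2}{L_z}\Big).$$
On the right, the first term is nonnegative, the second has integral zero, and the third has nonnegative integral by Lemma 3. This proves (4), and hence (2). Applying (2) to $M_{[1:k]}$ gives the supermartingale property and convexity.

Suppose equality holds with $G<\frac12$. Then $\Phi_z=0$, and so $\Gamma_z=b_z$, for almost every $z$. For such $z$ the function $u_z$ takes only the values $0$ and $1$ almost everywhere. Thus $\nu(\{z\})=b_z>0$. It follows that $\nu$ is atomic and that $u_z(x)=0$ for distinct atoms. Now $L_z=b_z^2$, and $\Phi_z=0$ forces $b_z=G$, as required.

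Suppose equality holds with $G\ge\frac12$. Then $G=\frac12$ and (3) is an equality for almost every $z$. This means that $\nu$ has a single atom and no other mass outside $z$. So $\nu$ has two atoms. Since $G=\frac12$, their masses are equal and neither reduces the cost of the other.

Conversely, for $N\ge2$ points as in the statement, both sides of (2) equal $J(M)/N$. $\square$

### 3.3 Consequences

The expected gain at the current centres bounds what all later seeds are expected to achieve.

**Corollary 1.** *Continue $k$-means++ from any $M$ with $J(M)>0$. After $j$ more seeds the expected cost is at least $J(M)-j\,g(M)$. For $t>1$, the probability that the expected gain ever reaches $t\,g(M)$ is at most $1/t$.*

*Proof.* For the first claim, sum the $j$ expected gains. The second is the maximal inequality for nonnegative supermartingales. $\square$

Theorem 2 also completes the list of universal linear inequalities for the cost curve.

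**Corollary 2.** *An inequality $\sum_{k=1}^r c_ke_k\ge0$ holds for all populations in all dimensions if and only if it holds for all nonnegative, nonincreasing, convex sequences.*

*Proof.* One direction is Theorem 2. For the other, the uniform distribution on $N$ orthonormal vectors has $e_k=2(N-k)_+/N$, which tends to a constant as $N\to\infty$. On $\{1,\dots,r\}$, every nonnegative, nonincreasing, convex sequence is a nonnegative combination of the constant $1$ and the sequences $(N-k)_+$. $\square$

Convexity also turns estimates of the total cost into estimates for each individual seed.

**Corollary 3.** *If $P$ has a density on $\mathbb R^n$ and a finite moment of some order above two, then $e_k-e_{k+1}=\Theta(k^{-1-2/n})$, with constants depending on $P$.*

*Proof.* We have
$$e_k(P)=\int J(M_{[1:k]},P)\prod_{j=2}^k\frac{D(z_j,M_{[1:j-1]})^2}{J(M_{[1:j-1]},P)}\,P(dz_1)\cdots P(dz_k).$$
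For independent samples, almost surely $P_m\to P$ weakly and $J(\cdot,P_m)\to J(\cdot,P)>0$ locally uniformly. The latter follows from the law of large numbers, because $\sqrt J$ is $1$-Lipschitz in each centre. Hence $e_k(P)\le\liminf_m e_k(P_m)$. Also $\limsup_m J_{opt,k}(P_m)\le J_{opt,k}(P)$. So Theorem 1 holds for $P$.

By Zador's theorem [5, Theorem 6.2], $k^{2/n}J_{opt,k}$ has a finite positive limit under our assumptions. Therefore $e_k=\Theta(k^{-2/n})$. For integers $k,C\ge2$, convexity gives
$$\frac{e_k-e_{Ck}}{(C-1)k}\le e_k-e_{k+1}\le\frac{2e_{\lfloor k/2\rfloor}}k .$$
Take $C$ to be a sufficiently large constant. $\square$

### 3.4 Two counterexamples

**The $k$-means-ideal cost need not be convex.** Let $\mathbf i_1,\mathbf i_2,\dots$ be orthonormal vectors. Take the eight points $(\pm h,\mathbf i_j)\in\mathbb R^5$, where $1\le j\le4$ and $4h^2=\frac32$.

Consider a cluster of $N$ points, with $N_\pm$ points of each sign, that contains $c$ complete pairs $\{(\pm h,\mathbf i_j)\}$. Its sum of squares is
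$$N-1+\frac{\frac32N_+N_--2c}N .$$
The fraction is negative only when the cluster is a single complete pair, and then it equals $-\frac14$.

The two sign classes cost $6$ in total, and the four pairs cost $3$. Three clusters cost at least $\frac{19}4$ if at most one of them is a complete pair, and exactly $5$ if two are. Since $6+3<2\cdot\frac{19}4$,
$$J_{opt,2}+J_{opt,4}<2J_{opt,3}.$$

**Inequality (2) fails for powers $p\ge7$.** Replace squared distances by $p$-th powers in both the cost and the sampling rule. The reformulation (4)–(5) remains valid. Put
$$\theta=1-2^{-p/2}>0.91,\qquad c=1-\frac3{4\theta}>\frac{16}{91},\qquad\eta=\tfrac52c\varepsilon .$$
Let $M=\{0\}$. Choose $P$ so that $\nu$ consists of the following atoms, with a new index $j>1$ for each point other than the hub:

- a hub at $\mathbf i_1$, of mass $\eta$;
- satellites $\mathbf i_1+\mathbf i_j$, of total mass $1-c$ and individual mass at most $\varepsilon^2$;
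- isolated points $\mathbf i_j$, each of mass $\varepsilon$, of total mass $c-\eta$.

Let $\varepsilon\to0$ through values for which $(c-\eta)/\varepsilon$ is an integer.

The hub removes the fraction $\theta$ of each satellite's cost. No other point reduces any cost but its own. Thus $G=\frac34\eta+c\varepsilon+O(\varepsilon^2)$. The hub has $b_z=\frac34+\eta$ and $L_z=\frac34\eta+O(\varepsilon^2)$. An isolated point has $b_z=\varepsilon$ and $L_z=\varepsilon^2$. The satellites contribute $O(\varepsilon^3)$ to (4). The integral in (4) is therefore
$$3\eta(\eta-G)+c\varepsilon(\varepsilon-G)+O(\varepsilon^3)=c\Big(1-\frac{91}{16}c\Big)\varepsilon^2+O(\varepsilon^3),$$
which is negative for small $\varepsilon$.

The cost reduction is submodular for every $p$, so submodularity alone cannot yield (2).

## 4 Conclusions

The seeds of $k$-means++ have diminishing expected returns, on samples and on populations, and from any current set of centres. Its expected cost curve is therefore convex, although the optimal curve that it approximates need not be. For any fixed price $t$ per centre, the first $k$ with $e_k-e_{k+1}\le t$ minimises $e_k+tk$ over all $k$.

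The proof of Theorem 2 does not involve the dimension. It applies in any separable Hilbert space, and hence to kernel $k$-means++. The inner product is used only in Lemma 1. We leave open whether the theorem holds in every metric space, and for exactly which powers $p$ it remains true.

## References

1. A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry* 12, 1994.
2. D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. *SODA*, 2007.
3. A. Bhattacharya, Y. Freund, R. Jaiswal. On the $k$-means/median cost function. arXiv:1704.05232.
4. D. de Caen. A lower bound on the probability of a union. *Discrete Mathematics* 169, 1997.
5. S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, 2000.
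6. H. Kaplan, D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544.
7. M. A. Kłopotek. On the consistency of $k$-means++ algorithm. arXiv:1702.06120.
8. K. Makarychev, A. Reddy, L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. *NeurIPS*, 2020. arXiv:2010.14487.
9. G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
10. A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573.
11. V. Rozhoň. Randomizing the number of centers in $k$-means++. arXiv:2607.26202.
12. D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. *NIPS*, 2016. arXiv:1605.04986.
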